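\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{openquestion}{Open Question}

\newcommand{\fpt}{\textsf{FPT}}
\newcommand{\wah}{\textsf{W[1]}-hard}
\newcommand{\wind}[1]{\textsc{#1-Multiwinner}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\problembox}[3]{\begin{center}\begin{tabular}{|lp{0.78\textwidth}|}\hline
\multicolumn{2}{|l|}{\textsc{#1}}\\ \hline
\textbf{Input:} & #2\\
\textbf{Question:} & #3\\ \hline
\end{tabular}\end{center}}

\title{Parameterized Complexity of Multiwinner Determination:\\ From Few Voters to Small Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
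Yang and Wang showed that winner determination under proportional approval voting (PAV) and minimax approval voting (MAV) is fixed-parameter tractable in the matching number of the incidence graph, and hence in the number of voters. We extend this to a strictly more general parameter, the \emph{exchange number}. It is bounded in terms of the matching number, and also in terms of the number of ballots that must be removed to make the election laminar. For sparse domains the extension is exact. Fix a hereditary class of elections whose incidence graphs exclude some complete bipartite subgraph, and parameterize by the number of candidates and distinct ballots that must be deleted to reach the class. Both problems are then fixed-parameter tractable if the exchange number is bounded on the class, and {\wah} otherwise. We also prove that both problems are {\wah} in the treewidth of the incidence graph, which answers a question of Yang and Wang.
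\medskip

\noindent\textbf{Keywords:} multiwinner voting, fixed-parameter tractability, Thiele rules, minimax approval voting, Graver basis, rank-width, treewidth
\end{abstract}

\section{Introduction}
Computing an optimal committee is \textsf{NP}-hard under proportional approval voting (PAV), minimax approval voting (MAV), and Chamberlin--Courant approval voting (CCAV). It becomes tractable when there are few voters. Yang and Wang~\cite{YW} proved that PAV is fixed-parameter tractable ({\fpt}) in the number~$n$ of voters, even if some winners are prescribed. They then showed that PAV and MAV are {\fpt} in the size~$\alpha$ of a maximum matching of the incidence graph, and asked whether treewidth suffices for PAV. Their algorithms for~$n$ and~$\alpha$ rely on there being few types of candidates.

We show that a much weaker property is enough. Consider the change from one committee to another of the same size. Some voters gain representatives, some lose, and the others are unaffected. Suppose that every such change can be cut into small exchanges, each of which moves every voter either not at all or in the direction of the whole change. Roughly speaking, the \emph{exchange number} of an election measures how small these exchanges can be made. It is bounded when~$n$ or~$\alpha$ is bounded. It also equals~$2$ whenever any two ballots are nested or disjoint, although such elections can have arbitrarily many candidate types and arbitrarily large treewidth.

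Our main theorem is that PAV, MAV, CCAV, and all other concave Thiele rules are {\fpt} in the exchange number. Small exchanges make local search exact, but this alone puts the parameter in the exponent of the running time. The key step is to show that small exchanges also force small rank-width, so that the best exchange can be found by dynamic programming. We then prove matching hardness results for the distance to sparse hereditary domains, and answer the treewidth question negatively, assuming $\fpt\neq\textsf{W[1]}$.

\bigskip
\emph{Organization.} Section~\ref{sec-pre} fixes the notation. Section~\ref{sec-related} compares our results with earlier work; see also Table~\ref{tab-results}. Section~\ref{sec-exchange} proves the main theorem, Section~\ref{sec-structural} treats structural parameters, and Section~\ref{sec-distance} treats distances to domains. Section~\ref{sec-conclusion} lists open questions.

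\section{Preliminaries}\label{sec-pre}
We write $[t]=\{1,\dots,t\}$ and $H(x)=\sum_{i=1}^x 1/i$. The indicator vector of a set~$X$ is~$\one_X$.

\subsection{Elections}
An \emph{election} $E=(C,V)$ consists of a set~$C$ of~$m$ candidates and a multiset~$V$ of~$n$ votes, each a subset of~$C$. Equal votes are copies of the same \emph{ballot}. A \emph{$k$-committee} is a $k$-subset~$w$ of~$C$. PAV maximizes $\sum_{v\in V}H(|v\cap w|)$ over all $k$-committees, CCAV maximizes $\sum_{v\in V}\min\{1,|v\cap w|\}$, and MAV minimizes $\max_{v\in V}(|v|+k-2|v\cap w|)$. For each such rule~$\tau$, the problem \wind{$\tau$} asks whether some $k$-committee has a score at least as good as a given number~$d$. In the \emph{annotated} version, the committee must also contain a given set of candidates. Our algorithm solves the following more general problem.

\problembox{Concave-Multiwinner}
{An election $(C,V)$, integers $0\le k\le m$ and~$d$, and for each vote~$v$ the table of a concave function $f_v\colon\{0,\dots,m\}\to\Z$.}
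{Is there a $k$-committee~$w$ with $\sum_{v\in V}f_v(|v\cap w|)\ge d$?}

\begin{observation}\label{obs-reduce}
For $\tau\in\{\mathrm{PAV},\mathrm{CCAV},\mathrm{MAV}\}$, \wind{$\tau$} reduces in polynomial time to \wind{Concave} on the same election. The annotated version reduces to it after singleton votes are added.
\end{observation}

Indeed, take $f_v=m!\,H$ with threshold $\lceil m!\,d\rceil$ for PAV, and $f_v(x)=\min\{1,x\}$ with threshold~$\lceil d\rceil$ for CCAV. For MAV take $f_v(x)=\min\{0,\lfloor d\rfloor-|v|-k+2x\}$ with threshold~$0$. To prescribe a candidate~$c$, add the vote~$\{c\}$ with the function $L\cdot(x-1)$ for a sufficiently large integer~$L$.

A \emph{subelection} arises by deleting candidates and votes. The \emph{cost} of the deletion is the number of deleted candidates plus the number of distinct ballots among the deleted votes. We write $E-S$ for~$E$ with the candidates in~$S$ deleted, and $E+v$ for~$E$ with a vote~$v$ added. A \emph{domain} is a nonempty class of elections that is \emph{hereditary}, that is, closed under isomorphism and subelections. The \emph{distance} $\dist_\dom(E)$ is the least cost of a deletion that turns~$E$ into a member of the domain~$\dom$.

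\subsection{Exchanges}
For $g\in\Z^C$ and $X\subseteq C$, let $g(X)=\sum_{c\in X}g_c$. The \emph{size} of~$g$ is $\|g\|=\sum_{c\in C}|g_c|$. We call~$g$ a \emph{swap} if $g(C)=0$. We write $h\sqsubseteq g$ if~$h_c$ lies weakly between~$0$ and~$g_c$ for every candidate~$c$, and~$h(v)$ lies weakly between~$0$ and~$g(v)$ for every vote~$v$.

An \emph{atom} is a nonzero swap~$g$ such that the only swaps $h\sqsubseteq g$ are~$0$ and~$g$. A \emph{free atom} is defined in the same way, with arbitrary vectors of~$\Z^C$ in place of swaps. We use three parameters.
\begin{itemize}
\item $\gamma(E)$ is the least integer $t\ge2$ such that every atom has size at most~$t$.
\item $\gamma^+(E)$ is the least integer $t\ge2$ such that every free atom has size at most~$t$.
\item The \emph{exchange number} $\xi(E)$ is the least integer $t\ge2$ such that $\gamma(E-S)\le t$ for some set~$S$ of at most~$t$ candidates.
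\end{itemize}
Clearly $\xi\le\gamma$. All three parameters equal~$2$ if there are no votes, and they are always finite by Lemma~\ref{lem-add} below. Repeating a vote or adding a singleton vote changes none of them.

A family of vectors is \emph{compatible} if no two of its members have strictly opposite signs at a candidate or at a vote. If $h\sqsubseteq g$, then $g-h\sqsubseteq g$ and $\|g\|=\|h\|+\|g-h\|$. By repeated splitting, every swap is therefore a sum of compatible atoms, and every integer vector is a sum of compatible free atoms. In a compatible sum~$g$, the sizes add up, and every subsum~$h$ satisfies $h\sqsubseteq g$.

\subsection{Graphs and Matroids}
The \emph{incidence graph} of~$E$ has a vertex for each candidate and each vote, and joins~$c$ to~$v$ if $c\in v$. The \emph{approval matrix} is the corresponding $V\times C$ matrix with entries~$0$ and~$1$. Graph parameters of an election refer to its incidence graph.

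See~\cite{Cygan} for treewidth and pathwidth. The graph without vertices has \emph{treedepth}~$0$. A graph has treedepth at most~$t$ if each component has a vertex whose removal leaves that component with treedepth at most $t-1$. By depth-first search, a graph with no path on~$t$ vertices has treedepth less than~$t$. The \emph{vertex integrity} is the least~$t$ such that removing at most~$t$ vertices leaves components with at most~$t$ vertices each.

Let~$\rho$ be a symmetric function on the subsets of a finite set. A \emph{decomposition} is a tree of maximum degree three whose leaves are the elements of the set. Its \emph{width} is the largest value~$\rho(Y)$, where~$Y$ is the set of leaves on one side of an edge. The least width is the \emph{rank-width} of a graph when~$\rho(Y)$ is the $\mathrm{GF}(2)$-rank of the adjacency matrix between~$Y$ and its complement~$\overline Y$. It is the \emph{branch-width} of a matroid when $\rho(Y)=\mathrm{rk}(Y)+\mathrm{rk}(\overline Y)-\mathrm{rk}(Y\cup\overline Y)$. We use the following known results.

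\begin{lemma}[\cite{CMR,OS}]\label{lem-tools}
For a vertex-labeled graph of rank-width~$r$, a decomposition of width at most $3r+1$ can be computed in {\fpt}-time in~$r$. Given also a first-order formula~$\varphi$, one can find a tuple of vertices satisfying~$\varphi$, or report that none exists, in {\fpt}-time in $r+|\varphi|$.
\end{lemma}

\begin{lemma}[\cite{GGW}]\label{lem-grid}
For every~$\theta$ there is a number~$b(\theta)$ such that every binary matroid of branch-width greater than~$b(\theta)$ has the cycle matroid of the $\theta\times\theta$ grid as a minor.
\end{lemma}

We may take~$b$ to be computable. The minor-minimal matroids whose branch-width exceeds a given number have explicitly bounded size~\cite{GGRW}, so a valid value~$b(\theta)$ can be found by search.

\subsection{Parameterized Complexity}
A problem is {\fpt} in a parameter~$\kappa$ if it can be solved in time $f(\kappa)\cdot|I|^{O(1)}$ on inputs~$I$, where~$f$ is computable. Our algorithms are not told the value of~$\kappa$. A {\wah} problem is not {\fpt} unless $\fpt=\textsf{W[1]}$; see~\cite{Cygan}. We call a problem \emph{nonuniformly} {\wah} if the reduction may use an advice string of polynomial length that depends only on the input length. This notion is used only in Theorem~\ref{thm-dense}.

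\section{Related Works and Our Contributions}\label{sec-related}

\subsection{The Exchange Number}
MAV is {\fpt} in~$n$ by a result of Misra, Nabeel, and Singh~\cite{MNS}. The corresponding result for annotated PAV is~\cite[Theorem~1]{YW}, and a similar algorithm appears in~\cite{FSST}. The extension of both results to~$\alpha$ is~\cite[Theorem~13]{YW}. Our Theorem~\ref{thm-main} replaces~$n$ and~$\alpha$ by~$\xi$. The improvement is in the class of elections covered. We do not improve the running time as a function of~$n$, and our dependence on~$\xi$ is very large.

Atoms are elements of a Graver basis~\cite{Graver}, and optimizing separable concave functions by Graver steps is standard~\cite{HOW}. The closest general result that we know is due to Bria\'nski et al.~\cite{BKKPS}. Using matroid depth parameters, they show that integer programming is {\fpt} in the largest $\ell_1$-norm of a Graver basis element. For the usual program with one counting variable per vote, this norm is $\|g\|+\sum_v|g(v)|$. We bound only~$\|g\|$, so an atom may affect arbitrarily many distinct ballots.

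The \emph{chain election}, with $C=[m]$ and the votes $[1],[2],\dots,[m]$, shows the difference. It has $\xi=2$ by Theorem~\ref{thm-bounds}. Yet~$n$,~$\alpha$, the treewidth, the rank of the approval matrix, and the above Graver norm are all~$\Omega(m)$.

\subsection{Structural Parameters}
Yang and Wang proved that CCAV is {\fpt} in treewidth, and that PAV and MAV are {\fpt} in treewidth plus~$k$~\cite[Theorems~11 and~12]{YW}. They singled out two open questions. The first, on PAV parameterized by~$d$, was answered by Gupta et al.~\cite{GJSSU} and by Lassota and Sornat~\cite{LS}. The second asks whether PAV is {\fpt} in treewidth alone, and to our knowledge it has remained open. Theorem~\ref{thm-treewidth} shows that PAV and MAV are {\wah} even in pathwidth and in treedepth.

On the positive side, Theorem~\ref{thm-bounds} bounds~$\xi$ in terms of several familiar parameters. For some of them, such as vertex integrity, tractability can also be derived from block-structured integer programming~\cite{KLO}.

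\subsection{Distance Parameters}
PAV is polynomial-time solvable on the candidate interval domain~\cite{Peters} and on the voter interval domain~\cite{ALSV,MS}. Sornat, Vassilevska Williams, and Xu~\cite{SVX} handle elections that are a few candidate deletions away from the former.

The results for~$n$ and~$\alpha$ can be read in the same way. These parameters bound the distances to the elections without votes and without approvals, respectively. We ask which larger domains can take the place of these two. Theorem~\ref{thm-dichotomy} answers this for PAV and MAV on every domain that excludes a complete bipartite subgraph: the problems are {\fpt} if~$\xi$ is bounded on the domain, and {\wah} otherwise. Theorem~\ref{thm-dense} gives two nonuniform hardness results for dense domains, under additional closure assumptions.

\subsection{Other Related Works}
Our reductions start from a variant of unary multidimensional subset sum, a problem that Ganian, Klute, and Ordyniak~\cite{GKO} used for structural lower bounds. Encoding graph edges as two-candidate votes is standard~\cite{Aziz,YW}. In a similar spirit to our path reduction, Lassota and Ligthart~\cite{LL} show that generalized matching programs are {\wah} in the number of additional rows.

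\begin{table}[ht]
\centering
\caption{Complexity of \wind{PAV} and \wind{MAV}. Results proved here are in boldface.}\label{tab-results}
\medskip
\begin{tabular}{|l|l|}\hline
parameter & complexity of both problems\\ \hline
$n$, $\alpha$ & {\fpt}~\cite{MNS,YW}\\
treewidth $+\ k$ & {\fpt}~\cite{YW}\\ \hline
exchange number $\xi$ & \textbf{FPT} (Thm.~\ref{thm-main})\\
vertex integrity; distance to laminar elections & \textbf{FPT} (Thms.~\ref{thm-main},~\ref{thm-bounds})\\
treewidth; pathwidth; treedepth & \textbf{W[1]-hard} (Thm.~\ref{thm-treewidth})\\
distance to a biclique-free domain with $\xi$ bounded & \textbf{FPT} (Thm.~\ref{thm-dichotomy})\\
distance to any other biclique-free domain & \textbf{W[1]-hard} (Thm.~\ref{thm-dichotomy})\\ \hline
\end{tabular}
\end{table}

\section{The Exchange Number}\label{sec-exchange}
This section proves our main result.

\begin{theorem}\label{thm-main}
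\wind{Concave} is {\fpt} with respect to~$\xi$. In particular, so are \wind{PAV}, \wind{MAV}, \wind{CCAV}, and their annotated versions.
\end{theorem}

\subsection{Basic Properties}
Let $F(x)=2x^2$, and let~$F^q$ denote its $q$-fold iterate. The first lemma uses the classical partial-sum argument for a single linear equation.

\begin{lemma}\label{lem-add}
For every election~$E$ and every $v\subseteq C$,
\[
\gamma(E+v)\le F(\gamma(E)),\qquad \gamma^+(E+v)\le F(\gamma^+(E)),\qquad \gamma(E)\le F(\gamma^+(E)).
\]
Moreover, if~$E'$ arises from~$E$ by a deletion of cost at most~$q$, then $\xi(E)\le F^q(\xi(E'))$.
\end{lemma}

\begin{proof}
Let $\gamma=\gamma(E)$ and let~$g$ be an atom of $E+v$. After negating~$g$ if necessary, we have $a:=g(v)\ge0$. Write $g=h_1+\dots+h_p$ as a sum of atoms of~$E$ that are compatible in~$E$, and let $a_i=h_i(v)\in[-\gamma,\gamma]$. It suffices to show $p\le2\gamma$, so assume $p\ge2$.

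As~$g$ is an atom of $E+v$, no nonempty proper subfamily of the~$a_i$ has its sum in $[0,a]$. In particular, no~$a_i$ is zero. Some~$a_i$ is therefore positive and exceeds~$a$, whence $a<\gamma$. Order the terms greedily: take a positive term if the current partial sum is at most~$a$, and a negative term otherwise. Such a term is always available because the total is~$a$. All partial sums, including the empty one, then lie in $[a+1-\gamma,a+\gamma]$. The partial sums of lengths $0,\dots,p-1$ are distinct, since a repetition would give a nonempty proper subfamily with sum zero. Hence $p\le2\gamma$.

The same proof with free atoms gives the second inequality. The third follows from the second, because every atom of~$E$ is a free atom of $E+C$, in which one added vote approves all candidates.

Finally, let $t=\xi(E')$ be witnessed by a set~$S'$, and let~$S$ consist of~$S'$ and the deleted candidates. Then $|S|\le t+q\le F^q(t)$. The election $E-S$ arises from $E'-S'$ by adding copies of at most~$q$ ballots, so $\gamma(E-S)\le F^q(t)$.
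\end{proof}

Next we show that a bound on all atoms can be checked on small atoms. The proof adapts the completion criterion for Graver bases~\cite{Hemmecke}.

\begin{lemma}\label{lem-gap}
Let $t\ge2$. If no atom has its size in $(t,2t]$, then $\gamma(E)\le t$. The same holds for free atoms and~$\gamma^+(E)$.
\end{lemma}

\begin{proof}
Let~$g$ be an atom. It is a sum of swaps of size~$2$. Among all ways of writing $g=\sum_ih_i$ with nonzero swaps of size at most~$t$, choose one that minimizes $\sum_i\Phi(h_i)$, where $\Phi(h)=\|h\|+\sum_{v\in V}|h(v)|$.

Suppose that two terms~$h_i$ and~$h_j$ are not compatible. Then $\Phi(h_i+h_j)<\Phi(h_i)+\Phi(h_j)$. Write $h_i+h_j$ as a possibly empty sum of compatible atoms. These have size at most~$2t$, and hence at most~$t$. Their $\Phi$-values add up to $\Phi(h_i+h_j)$, which contradicts minimality. So the terms are compatible and $h_1\sqsubseteq g$. Thus $g=h_1$ has size at most~$t$. For free atoms, start from the signed unit vectors and argue in the same way.
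\end{proof}

\subsection{Small Atoms Force Small Rank-Width}
The next lemma passes from the integers to $\mathrm{GF}(2)$. Small atoms leave every minor of a certain binary matroid with only polynomially many circuits, whereas grids have exponentially many.

\begin{lemma}\label{lem-rankwidth}
The rank-width of~$E$ is bounded by a computable function of~$\xi(E)$.
\end{lemma}

\begin{proof}
Deleting a vertex lowers the rank-width by at most one, so it suffices to give a bound in terms of $\gamma=\gamma(E)$. Let~$A$ be the approval matrix. Let~$M_0$ and~$M$ be the binary matroids on $C\cup V$ represented by the columns of
\[
\begin{pmatrix}A& I\end{pmatrix}\qquad\text{and}\qquad
\begin{pmatrix}A&I\\ 1\cdots1&0\cdots0\end{pmatrix},
\]
respectively. In~$M_0$, the rank of a set~$Y$ is $|V\cap Y|$ plus the rank of the submatrix of~$A$ with rows $V\setminus Y$ and columns $C\cap Y$. Hence the branch-width of~$M_0$ equals the rank-width of~$E$, as observed by Oum~\cite{Oum}. The extra row raises each rank by~$0$ or~$1$. So the rank-width of~$E$ exceeds the branch-width of~$M$ by at most one.

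A \emph{cycle} of a binary matroid is a set of columns with sum zero, and a \emph{circuit} is a minimal nonempty cycle. A set~$Z$ is a cycle of~$M$ exactly if $|Z\cap C|$ is even and $Z\cap V$ consists of the votes that approve an odd number of candidates in $Z\cap C$. In particular, a cycle is determined by its candidates.

\emph{Every circuit~$Z$ of~$M$ contains at most~$\gamma$ candidates.} Let $X=Z\cap C$ and $s=|X|\ge2$. Consider the matrix with column set~$X$ whose rows are the all-ones row and the rows of~$A$ for the votes outside~$Z$. Each vector in its kernel over $\mathrm{GF}(2)$ gives a cycle contained in~$Z$. This kernel is therefore $\{0,\one_X\}$, and the rank is $s-1$.

Choose $s-1$ rows that are independent over $\mathrm{GF}(2)$ and include the all-ones row. They are also independent over~$\mathbb Q$. Their rational kernel is thus spanned by one integer vector~$g$ whose entries have greatest common divisor~$1$. Modulo~$2$, the vector~$g$ is a nonzero kernel vector, so all its entries are odd and $\|g\|\ge s$. Extended by zeros,~$g$ is a swap. Any swap $h\sqsubseteq g$ is supported on~$X$ and is annihilated by the chosen rows. Hence $h=\lambda g$ with $0\le\lambda\le1$, and integrality forces $\lambda\in\{0,1\}$. So~$g$ is an atom, and $s\le\gamma$.

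\emph{A minor~$M'$ of~$M$ with~$e$ elements has at most $(\gamma e+1)^\gamma$ circuits.} We may obtain~$M'$ by deleting some elements and contracting an independent set~$J$. For each cycle~$Y$ of~$M'$ there is then a unique cycle~$\widehat Y$ of~$M$ with $\widehat Y\setminus J=Y$. The map $Y\mapsto\widehat Y$ is linear and injective. It sends circuits to circuits, since a nonempty cycle properly contained in~$\widehat Y$ would give one properly contained in~$Y$.

Choose at most~$e$ circuits~$Y_i$ that span the cycle space of~$M'$. The union~$U$ of the sets $\widehat{Y_i}\cap C$ has at most~$\gamma e$ elements. For every circuit~$Y$ of~$M'$, the set $\widehat Y\cap C$ lies in~$U$ by linearity, has at most~$\gamma$ elements, and determines~$Y$. This proves the bound.

For $\theta\ge3$, the $\theta\times\theta$ grid has fewer than $2\theta^2$ edges and at least $2^{\theta-1}$ simple cycles. To get such a cycle, take all cells in the first row and any set of cells in the second row, and form the boundary of their union. Choose $\theta\ge3$ with $2^{\theta-1}>(2\gamma\theta^2+1)^\gamma$. Then the cycle matroid of this grid is not a minor of~$M$, and Lemma~\ref{lem-grid} bounds the branch-width of~$M$ by~$b(\theta)$.
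\end{proof}

\subsection{The Algorithm}
We first show how to find a best exchange of bounded size.

\begin{lemma}\label{lem-local}
Suppose we are given an instance of \wind{Concave}, a decomposition of its incidence graph of width~$r$, a $k$-committee~$w$, and an integer $t\ge1$. Then a best $k$-committee~$w'$ with $\|\one_{w'}-\one_w\|\le t$ can be found in time $2^{O((r+1)t)}$ times a polynomial.
\end{lemma}

\begin{proof}
Root the decomposition so that every inner node has two children, and identify each node with the set~$Y$ of leaves below it. Extend each~$f_v$ by~$-\infty$ outside $\{0,\dots,m\}$. For $0\le s\le t$, let
\[
B_Y(s)=\bigl\{(g(v))_{v\in V\cap Y} : g\in\Z^C \text{ is supported on } C\setminus Y,\ \|g\|\le s\bigr\}.
\]
The candidates outside~$Y$ have at most~$2^r$ different neighborhoods in~$Y$. So~$B_Y(s)$ has at most $(2^{r+1}+1)^s$ elements, and we can list them.

A \emph{$Y$-move} is a vector~$g$ supported on $C\cap Y$ with $\|g\|\le t$ and $\one_w+g\in\{0,1\}^C$. Its \emph{signature} is $\bigl(\|g\|,\,g(C),\,(g(v))_{v\in V\setminus Y}\bigr)$. By the same count, there are $2^{O((r+1)t)}$ signatures. For each signature~$\pi$ that occurs, with first component~$s$, and each $\beta\in B_Y(t-s)$, we store a $Y$-move~$g$ of signature~$\pi$ that maximizes
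\begin{equation}\label{eq-table}
\sum_{v\in V\cap Y}f_v\bigl(|v\cap w|+g(v)+\beta_v\bigr).
\end{equation}

A leaf has at most two moves and is handled directly. Let~$Y$ have children~$Y_1$ and~$Y_2$. The $Y$-moves are the sums $g_1+g_2$ of a $Y_1$-move and a $Y_2$-move whose sizes satisfy $s_1+s_2\le t$. Their signatures~$\pi_1$ and~$\pi_2$ determine the signature of the sum.

Fix~$\pi_1$,~$\pi_2$, and $\beta\in B_Y(t-s_1-s_2)$. The vector $\beta^1=(\beta_v+g_2(v))_{v\in V\cap Y_1}$ is determined by~$\beta$ and~$\pi_2$, and it belongs to $B_{Y_1}(t-s_1)$. Define~$\beta^2$ symmetrically. Then~\eqref{eq-table} is the sum of the objectives for $(Y_1,\pi_1,\beta^1)$ and $(Y_2,\pi_2,\beta^2)$, so the two stored moves maximize it. Trying all pairs $(\pi_1,\pi_2)$ fills the table of~$Y$. At the root we have $\beta=0$, and a best stored move with $g(C)=0$ gives~$w'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
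By Observation~\ref{obs-reduce}, and since singleton votes do not change~$\xi$, it suffices to solve \wind{Concave}. We may assume $m\ge2$. By Lemma~\ref{lem-rankwidth}, the algorithms of Lemma~\ref{lem-tools} apply to~$E$ with rank-width bounded in terms of~$\xi$. We compute a decomposition, which restricts to one of no larger width for every subelection.

\emph{Finding the exceptional candidates.} For $t=2,3,\dots$, we look for a set~$S$ of at most~$t$ candidates with $\gamma(E-S)\le t$. The atoms of $E-S$ are the atoms of~$E$ that vanish on~$S$. By Lemma~\ref{lem-gap}, we thus need~$S$ to meet the support of every atom whose size lies in $(t,2t]$.

This is a first-order condition on the elements of~$S$. A swap of size~$2s$ is described by a list $c_1,\dots,c_{2s}$ of candidates, with repetitions allowed, in which the first half counts positively, the second half counts negatively, and no candidate occurs in both halves. The swap is an atom exactly if, for every nonempty proper set of indices with equally many in each half, there is a vote at which the corresponding subsum and the remaining subsum have strictly opposite signs. Whether a vote has this property depends only on which~$c_i$ it approves. The resulting formula is computable from~$t$. Hence Lemma~\ref{lem-tools} finds a suitable set~$S$ when we reach $t=\xi(E)$.

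We now try every $S'\subseteq S$ with $0\le k-|S'|\le m-|S|$ as the set of winners in~$S$. We delete~$S$, lower~$k$ by~$|S'|$, and replace each~$f_v(x)$ by $f_v(x+|v\cap S'|)$. This leaves at most~$2^t$ instances, each with $\gamma\le t$.

\emph{Local search.} In each instance, start from any $k$-committee, and apply Lemma~\ref{lem-local} for as long as it improves the score. The analysis is the usual one for Graver steps~\cite{HOW}. Let~$w$ be the current committee, let~$w^*$ be optimal, and suppose that their scores differ by $\Gamma>0$. Write $\one_{w^*}-\one_w=h_1+\dots+h_p$ as a sum of compatible atoms. Then $p\le m$, and each $\one_w+h_i$ is the indicator vector of a $k$-committee at distance at most~$t$ from~$w$. For every vote~$v$, the numbers~$h_i(v)$ are all nonnegative or all nonpositive. With $x=|v\cap w|$, concavity therefore gives
\[
f_v\Bigl(x+\sum_{i}h_i(v)\Bigr)-f_v(x)\le\sum_{i}\bigl(f_v(x+h_i(v))-f_v(x)\bigr).
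\]
Summing over the votes shows that some~$h_i$ gains at least~$\Gamma/m$. Every round thus multiplies the gap by at most $1-1/m$. The gap is an integer with polynomially many bits, so an optimum is reached after polynomially many rounds. We compare the best score over all~$S'$ with~$d$.
\end{proof}

\section{Structural Parameters}\label{sec-structural}

\subsection{Parameters That Bound the Exchange Number}
An election is \emph{laminar} if any two votes are nested or disjoint. It is \emph{cross-free} if any two votes are nested, disjoint, or together cover~$C$. Cross-free elections include party-list elections, and those in which every vote is a prefix or a suffix of a fixed order of the candidates.

\begin{theorem}\label{thm-bounds}
Every cross-free election has $\xi=2$. Moreover,~$\xi$ is bounded by a computable function of each of the following:
\begin{enumerate}
\item[(1)] the distance to the cross-free elections, and hence the distance to the laminar ones;
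\item[(2)] the number of distinct ballots, and hence~$n$ or the rank of the approval matrix;
\item[(3)] the treedepth plus the largest number of distinct ballots approving one candidate;
\item[(4)] the vertex integrity, and hence~$\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing a vote~$v$ by $C\setminus v$ negates~$g(v)$ for every swap~$g$, and so preserves the atoms. Complementing all votes that contain a fixed candidate makes a cross-free election laminar. Let~$g$ be an atom of a laminar election. Choose an inclusion-minimal set~$U$ in $V\cup\{C\}$ that contains candidates~$c$ and~$c'$ with $g_c>0>g_{c'}$, and let $h=\one_{\{c\}}-\one_{\{c'\}}$. If $h(v)\ne0$ for a vote~$v$, then~$v$ contains exactly one of~$c$ and~$c'$, so $v\subsetneq U$. By minimality,~$g$ does not take both signs on~$v$. It follows that $h\sqsubseteq g$, and so $g=h$. This proves the first claim.

Lemma~\ref{lem-add} now gives~(1) and~(2). For the rank, note that a $0/1$ matrix of rank~$r$ has at most~$2^r$ distinct rows.

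For~(3), let the treedepth be at most~$t$, and let each candidate lie in at most $D\ge1$ distinct ballots. We show $\gamma^+\le F^{tD}(2)$ by induction on~$t$; this suffices by Lemma~\ref{lem-add}. The case $t=0$ is trivial. A free atom is supported within one component, so we may assume that the incidence graph is connected. Take a vertex whose removal leaves treedepth at most $t-1$. If it is a vote, delete it. If it is a candidate, delete all votes approving it. Apart from possibly one isolated candidate, the remaining election has treedepth at most $t-1$. At most~$D$ distinct ballots were deleted, and Lemma~\ref{lem-add} completes the induction.

For~(4), if the vertex integrity is~$t$, then a deletion of cost at most~$t$ leaves an election in which both quantities in~(3) are at most~$t$. We apply Lemma~\ref{lem-add} once more. By K\H{o}nig's theorem, the vertex integrity is at most $\alpha+1$.
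\end{proof}

Theorems~\ref{thm-main} and~\ref{thm-bounds} imply Theorems~1 and~13 of~\cite{YW}. The chain election shows that the extension is strict.

\subsection{Treewidth}
All our reductions start from the following problem, parameterized by~$q$.

\problembox{Vector Halving}
{A $q\times N$ matrix $(a_{ij})$ of nonnegative integers, given in unary, whose first row is all ones and whose row sums are even.}
{Is there $\sigma\in\{-1,1\}^N$ with $\sum_ja_{ij}\sigma_j=0$ for all $i\in[q]$?}

Its hardness is a routine variation of that of multidimensional subset sum~\cite{GKO}.

\begin{lemma}\label{lem-halving}
\textsc{Vector Halving} is {\wah}.
\end{lemma}

\begin{proof}
Take an instance of \textsc{Multicolored Clique}~\cite{Cygan} with vertices numbered $1,2,\dots$. Use one coordinate for each color, each unordered pair of distinct colors, and each ordered pair of distinct colors. A vertex~$x$ of color~$i$ gives a column with entry~$1$ at~$i$ and entry~$x$ at every $(i,i')$. An edge between~$x$ of color~$i$ and~$y$ of color~$i'$ gives a column with entries~$1$ at $\{i,i'\}$, $-x$ at $(i,i')$, and~$-y$ at $(i',i)$. All other entries are zero. Let~$b$ be~$0$ at the ordered pairs and~$1$ elsewhere. Some set of columns sums to~$b$ exactly if there is a multicolored clique.

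Append a column equal to the sum of all columns minus~$2b$. We may fix its sign as~$+1$. A signed sum of the columns then vanishes exactly if the original columns with sign~$+1$ sum to~$b$. Next, double the number of columns by appending zero columns, so that any solution extends to one with $\sum_j\sigma_j=0$. Finally, add a common constant to all entries to make them nonnegative, double them, and prepend an all-ones row.
\end{proof}

In the next two reductions,~$B$ is the largest entry of the given matrix.

\begin{lemma}\label{lem-paths}
\wind{PAV} and \wind{MAV} are {\wah} with respect to the number of votes, counted with multiplicity, whose deletion turns the incidence graph into a disjoint union of paths.
\end{lemma}

\begin{proof}
For all $j\in[N]$ and $p\in[2B]$, create a \emph{pair} of candidates~$c_{j,p}$ and~$c'_{j,p}$. Let $k=2BN$ be the number of pairs. For each~$j$, create an \emph{edge vote} for every two consecutive candidates in the sequence
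\[
c_{j,1},\ c'_{j,1},\ c_{j,2},\ c'_{j,2},\ \dots,\ c_{j,2B},\ c'_{j,2B}.
\]
Put $a_{0j}=0$. For $i=0,\dots,q$, let~$v_i$ consist of the candidates~$c_{j,p}$ with $p\le B+a_{ij}$ and the candidates~$c'_{j,p}$ with $p>B+a_{ij}$. Add the \emph{large votes}~$v_i$ and $C\setminus v_i$, each of size~$k$. For MAV, set $d=k$. For PAV, also add a singleton vote for each end of each sequence, and set $d=2k+2(q+1)H(k/2)$. Deleting the $2q+2$ large votes leaves disjoint paths.

A $k$-committee~$w$ has MAV score at most~$k$ exactly if it meets every edge vote and
\begin{equation}\label{eq-half}
|v_i\cap w|=k/2\qquad\text{for } i=0,\dots,q.
\end{equation}
In the PAV instance, every candidate lies in exactly two edge or singleton votes. These votes contribute at most~$2k$, with equality exactly if~$w$ contains no edge vote. Two complementary large votes contribute $H(x)+H(k-x)$ for some~$x$, and this is uniquely maximized at $x=k/2$. So~$w$ has PAV score at least~$d$ exactly if it contains no edge vote and satisfies~\eqref{eq-half}.

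For $\sigma\in\{-1,1\}^N$, let~$w_\sigma$ consist of all~$c_{j,p}$ with $\sigma_j=1$ and all~$c'_{j,p}$ with $\sigma_j=-1$. It contains exactly one candidate of each edge vote, and
\begin{equation}\label{eq-count}
|v_i\cap w_\sigma|=k/2+\sum_ja_{ij}\sigma_j.
\end{equation}

$(\Rightarrow)$ If~$\sigma$ solves \textsc{Vector Halving}, then~$w_\sigma$ reaches the threshold under both rules.

$(\Leftarrow)$ Let~$w$ reach the threshold under one of the rules. The pairs are~$k$ disjoint edge votes that cover~$C$, so~$w$ contains exactly one candidate of each pair. Let $y_{j,p}=1$ if $c_{j,p}\in w$, and $y_{j,p}=0$ otherwise. The other edge votes force all sequences $(y_{j,p})_p$ to be nondecreasing in the MAV case, and nonincreasing in the PAV case. Equation~\eqref{eq-half} for $i=0$ says that
\[
\sum_{j\in[N]}\sum_{p\in[B]}(y_{j,p}-y_{j,p+B})=0.
\]
No two terms have opposite signs, so all of them vanish. By monotonicity, each sequence is constant. Thus $w=w_\sigma$ for some~$\sigma$, and~$\sigma$ is a solution by~\eqref{eq-half} and~\eqref{eq-count}.
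\end{proof}

A \emph{spider with~$s$ legs} is an election with a \emph{center}~$c$, \emph{leaves} $c_1,\dots,c_s$, and the~$s$ edge votes $\{c,c_i\}$. A \emph{leg} consists of a leaf and its vote. A \emph{spider forest} is a disjoint union of spiders.

\begin{lemma}\label{lem-spiders}
\wind{PAV} and \wind{MAV} are {\wah} with respect to the number of distinct ballots whose deletion leaves a spider forest. For MAV, this holds even if the deleted votes are counted with multiplicity.
\end{lemma}

\begin{proof}
Take~$N$ spiders with~$B$ legs each, so that $m=N(B+1)$ is even, and let $k=m/2$. Let~$v_0$ be the set of centers. For $i\in[q]$, let~$v_i$ consist of~$a_{ij}$ leaves of the $j$-th spider for each~$j$. Add the large votes~$v_i$ and $C\setminus v_i$ for $i=0,\dots,q$. They all have even size.

Call a $k$-committee \emph{halving} if it contains exactly half of every large vote. Such a committee~$w$ contains~$N/2$ centers and $NB/2$ leaves, so $|v\cap w|$ has average~$1$ over the~$NB$ edge votes. Hence~$w$ meets every edge vote if and only if it contains none. In that case it takes from each spider either all leaves or only the center. Writing $\sigma_j=1$ for the first choice and $\sigma_j=-1$ for the second, we see that these committees correspond exactly to the solutions of \textsc{Vector Halving}.

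For MAV, set $d=k$. This requires $|v\cap w|\ge|v|/2$ for every vote~$v$. As $k=m/2$, it says that~$w$ is halving and meets every edge vote.

For PAV, let $L=2NBm$, and use $L(|v|+1)$ copies of each large vote~$v$. The function $\psi_v(x)=(|v|+1)H(x)-2x$ satisfies
\[
\psi_v(x)-\psi_v(x-1)=\frac{|v|+1-2x}{x}.
\]
It is therefore maximized at $x=|v|/2$, and it is smaller by at least~$1/m$ elsewhere. The sum of $|v\cap w|$ over the $2q+2$ large votes equals $(q+1)k$ for every $k$-committee. Consequently, the copies of the large votes contribute
\[
\Psi=L\sum_{v\text{ large}}(|v|+1)H(|v|/2)
\]
if~$w$ is halving, and at most $\Psi-2NB$ otherwise. The edge votes always contribute at most $3NB/2$. If~$w$ is halving, they contribute at most~$NB$, with equality exactly if~$w$ contains none of them. Setting $d=\Psi+NB$ completes the reduction.
\end{proof}

\begin{theorem}\label{thm-treewidth}
\wind{PAV} and \wind{MAV} are {\wah} with respect to each of treewidth, pathwidth, feedback vertex number, and treedepth.
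\end{theorem}

\begin{proof}
Lemma~\ref{lem-paths} covers the first three parameters. Lemma~\ref{lem-spiders} covers treedepth for MAV, since spider forests have treedepth at most~$3$.

For PAV and treedepth, keep the candidates, the large votes, and the value of~$k$ from the proof of Lemma~\ref{lem-paths}, and replace the other votes as follows. For each~$j$, form the tree in which~$c_{j,1}$ is joined to every~$c'_{j,p}$ and~$c'_{j,1}$ is joined to every~$c_{j,p}$. Add four copies of each tree edge as votes, and $3(2B-\deg(c))$ copies of~$\{c\}$ for each candidate~$c$, where~$\deg$ is the degree in the tree. These votes give a $k$-committee~$w$ the score
\[
6Bk+\sum_{\text{tree edges }e}\bigl(4H(|e\cap w|)-3|e\cap w|\bigr).
\]
Each summand is~$1$ if $|e\cap w|=1$ and~$0$ otherwise. So the maximum $6Bk+N(4B-1)$ is attained exactly by the committees~$w_\sigma$. By~\eqref{eq-count}, the threshold $d=6Bk+N(4B-1)+2(q+1)H(k/2)$ can be reached exactly if \textsc{Vector Halving} has a solution. Removing the large votes, and then~$c_{j,1}$ and~$c'_{j,1}$ from each component, leaves stars and isolated vertices. The treedepth is thus at most $2q+6$.
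\end{proof}

\section{Distance Parameters}\label{sec-distance}
If~$\xi$ is bounded on a domain~$\dom$, then Theorem~\ref{thm-main} and Lemma~\ref{lem-add} show that \wind{Concave} is {\fpt} with respect to~$\dist_\dom$. The algorithm does not need to recognize~$\dom$ or to find the deletion. We now prove converses.

\subsection{Sparse Domains}
A domain is \emph{biclique-free} if, for some~$t$, none of its incidence graphs contains~$K_{t,t}$. For example, every domain that is closed under withdrawing single approvals is biclique-free, unless it contains all elections. A \emph{path election} is an election whose incidence graph is a path. We use the following theorem of Galvin, Rival, and Sands.

\begin{lemma}[\cite{GRS}]\label{lem-induced}
For all~$s$ and~$t$ there is a number~$P$ such that every graph with a path on~$P$ vertices has an induced path on~$s$ vertices or a $K_{t,t}$ subgraph.
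\end{lemma}

\begin{theorem}\label{thm-dichotomy}
For a biclique-free domain~$\dom$, the following are equivalent:
\begin{enumerate}
\item[(1)] $\xi$ is bounded on~$\dom$;
\item[(2)] $\dom$ omits some path election and some spider forest.
\end{enumerate}
If they hold, then \wind{PAV} and \wind{MAV} are {\fpt} with respect to~$\dist_\dom$. Otherwise both are {\wah} with respect to~$\dist_\dom$.
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$. In a path election, the vector that alternates between~$1$ and~$-1$ on an even number of consecutive candidates is an atom. In a spider forest, take two spiders with $s\ge2$ legs each. Put~$1$ on the center of the first and the leaves of the second, and~$-1$ on their other candidates. This is an atom as well. Indeed, in both cases the edge votes inside the support and the equation $h(C)=0$ force every swap $h\sqsubseteq g$ to be a multiple of the given vector~$g$. In large paths and spider forests, there are large atoms of these kinds that avoid any bounded set of candidates. So~$\xi$ is unbounded on each of the two families.

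$(2)\Rightarrow(1)$. By heredity and Lemma~\ref{lem-induced}, there is a number~$P$ such that no election in~$\dom$ has a path on~$P$ vertices. Every subgraph then has a vertex of degree less than~$P$, so any~$\nu$ vertices span at most~$P\nu$ edges. Choose~$s$ such that the forest of~$s$ spiders with~$s$ legs each is not in~$\dom$, and let $T=3Ps^3+1$.

We claim that no $E\in\dom$ contains~$T$ disjoint spiders with~$T$ legs each, even as a subgraph that need not be induced. Suppose that it does. These spiders have at most~$3T^2$ vertices, which span at most $3PT^2$ additional edges. Since the graph is bipartite, each additional edge joins two different legs, or joins a center to a leg of another spider. Choose~$s$ of the spiders uniformly at random, and choose~$s$ legs of each uniformly at random. An additional edge survives with probability at most $(s/T)^3$. The expected number of surviving additional edges is at most $3Ps^3/T<1$. Some choice therefore gives the omitted forest as a subelection, a contradiction.

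Now let $E\in\dom$. Take a maximal family of disjoint spider subgraphs with~$T$ legs, and delete all their candidates and votes. This costs at most~$3T^2$ and leaves an election~$E'$ with no such subgraph. For a candidate~$c$ of~$E'$, take a maximal spider subgraph centered at~$c$. It has fewer than~$T$ legs. Any further vote approving~$c$ approves only candidates of this spider. Hence~$c$ lies in at most $T+2^T$ distinct ballots. As~$E'$ has treedepth less than~$P$, Theorem~\ref{thm-bounds}(3) and Lemma~\ref{lem-add} bound~$\xi(E)$.

We have already seen that~(1) implies tractability. If~(2) fails, then~$\dom$ contains all disjoint unions of paths or all spider forests, and Lemma~\ref{lem-paths} or Lemma~\ref{lem-spiders} applies.
\end{proof}

\subsection{Dense Domains}
In a dense domain, a large atom can itself serve as the gadget. To \emph{clone} a candidate is to add a candidate approved by exactly the same votes.

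\begin{theorem}\label{thm-dense}
Let~$\dom$ be a domain that is closed under disjoint unions and on which~$\xi$ is unbounded.
\begin{enumerate}
\item[(a)] If~$\dom$ is closed under cloning candidates, then \wind{Concave} is nonuniformly {\wah} with respect to~$\dist_\dom$.
\item[(b)] If all approval matrices in~$\dom$ are totally unimodular, and~$\dom$ is closed under repeating votes and adding singleton votes, then \wind{PAV} is nonuniformly {\wah} with respect to~$\dist_\dom$.
\end{enumerate}
\end{theorem}

The unimodularity assumption holds, for example, in every subdomain of the candidate interval domain.

\begin{proof}
If~$\dom$ contains all path elections, Lemma~\ref{lem-paths} applies. Otherwise, for some~$s$, the votes of an election in~$\dom$ never induce all subsets of a set of~$s$ candidates. By the Sauer--Shelah lemma, an election in~$\dom$ with~$m$ candidates then has at most $(m+1)^s$ distinct ballots.

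We reduce from \textsc{Vector Halving}. Let~$B$ be the length of the input, which bounds all its entries. Since $\xi\le F(\gamma^+)$, the parameter~$\gamma^+$ is unbounded on~$\dom$. By Lemma~\ref{lem-gap}, some election in~$\dom$ has a free atom~$g$ with $2B<\|g\|\le4B$. Delete the candidates outside its support.

In case~(a), replace each candidate~$c$ by~$|g_c|$ clones, each carrying the sign of~$g_c$. The new vector is still a free atom, because adding up the clones would turn a splitting of it into a splitting of~$g$. In case~(b), consider the polytope of real vectors~$h$ that satisfy the inequalities defining $h\sqsubseteq g$, together with $|h_c|\le1$ and $|h(v)|\le1$ for all~$c$ and~$v$. It contains a small positive multiple of~$g$ and is integral by total unimodularity. So it has a nonzero integer vertex, which must be~$g$.

In both cases we now have a free atom~$g$ with entries~$\pm1$, and in case~(b) also $|g(v)|\le1$ for all votes. Let~$w^+$ and~$w^-$ be its sets of positive and negative candidates. After negating~$g$ if necessary, $|w^+|\ge B$. Keep one copy of each ballot. The resulting \emph{gadget} lies in~$\dom$, has size polynomial in~$B$, and is the advice, together with~$g$.

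For each gadget vote~$v$, let~$I_v$ be the integer interval with endpoints $|v\cap w^-|$ and $|v\cap w^+|$. A set~$x$ of gadget candidates satisfies $|v\cap x|\in I_v$ for all~$v$ exactly if $\one_x-\one_{w^-}\sqsubseteq g$. As~$g$ is a free atom, this means $x\in\{w^-,w^+\}$.

Take~$N$ disjoint gadgets, let~$k$ be their total number of candidates, and add~$k$ unapproved candidates to fill up the committee. This election lies in~$\dom$. For $i\in[q]$, add a vote~$v_i$ that approves~$a_{ij}$ positive candidates of the $j$-th gadget for each~$j$, and let $I_{v_i}=\{\frac12\sum_ja_{ij}\}$. There is a $k$-committee~$w$ with $|v\cap w|\in I_v$ for all votes exactly if \textsc{Vector Halving} has a solution. The distance to~$\dom$ is at most~$q$.

For~(a), let~$f_v(x)$ be minus the distance from~$x$ to~$I_v$, and set $d=0$.

For~(b), every~$I_v$ has the form~$\{t\}$ or $\{t,t+1\}$. Let $(\mu_v,\nu_v)$ be $(2t+1,2)$ in the first case and $(t+1,1)$ in the second. Then $\mu_vH(x)-\nu_vx$ is maximized exactly on~$I_v$. Let $\nu(c)=\sum_{v\ni c}\nu_v$ and $\nu^*=\max_c\nu(c)$. Replace each vote~$v$ by~$\mu_v$ copies, and add $\nu^*-\nu(c)$ copies of~$\{c\}$ for each candidate~$c$. The distance to~$\dom$ is still at most~$q$, and a $k$-committee~$w$ has PAV score
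\[
\nu^*k+\sum_v\bigl(\mu_vH(|v\cap w|)-\nu_v|v\cap w|\bigr).
\]
We let~$d$ be~$\nu^*k$ plus the sum of the maxima of the summands.
\end{proof}

\section{Conclusion}\label{sec-conclusion}
The fixed-parameter tractability of PAV and MAV in~$n$ and~$\alpha$ extends to the exchange number. Unless $\fpt=\textsf{W[1]}$, it does not extend to treewidth, and among distances to biclique-free domains the exchange number marks the exact boundary. Our classification of dense domains is partial, since Theorem~\ref{thm-dense} needs closure assumptions and advice.

\begin{openquestion}
For exactly which domains~$\dom$ are \wind{PAV} and \wind{MAV} {\fpt} with respect to~$\dist_\dom$?
\end{openquestion}

Our running time inherits the bounds of the grid theorem and of first-order model checking. A direct proof of Lemma~\ref{lem-rankwidth} would be a first step towards a practical algorithm.

\begin{openquestion}
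Is the rank-width of an election bounded by a polynomial in its exchange number?
\end{openquestion}

\end{document}
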